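# How Often Do Rényi Leakage Metrics Conflict? Sharp Exponents for Random Programs and Random Entangled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi entropies of different orders can disagree about which of two programs leaks more. We determine how likely it is that no such conflict occurs. Take two independent, uniformly random deterministic programs with $m$ outputs and a uniform secret, and let first the secret size and then $m$ tend to infinity. The pair is conflict-free with probability $\exp(-(\kappa+o(1))\sqrt{(\log m)/2})$, where $\kappa$ is the persistence exponent of the Gaussian process with covariance $e^{-t^2/2}$. For two independent Haar-random pure states on $\mathbb C^n\otimes\mathbb C^n$, the corresponding probability is $n^{-1/8+o(1)}$. This is also the probability that one state can be converted into the other by local operations and classical communication with a catalyst. It gives the exact exponent in the catalytic form of Nielsen's incomparability problem, and a power-law upper bound in the original form, for registers of equal dimension.

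## 1 Introduction

A program that handles a secret usually reveals something about it. Quantitative information flow measures the loss by an entropy, so that two designs can be compared [1, 2]. The verdict may depend on the entropy chosen. Consider the following programs, where the secret $A$ is uniform on $\{0,\dots,11\}$.

**PROG Q1:** $O=\lfloor A/5\rfloor$

**PROG Q2:** $O=\min(\lfloor A/3\rfloor,2)$

Their output distributions are $(\frac5{12},\frac5{12},\frac16)$ and $(\frac14,\frac14,\frac12)$. By Shannon entropy, Q1 leaks less: 1.483 bits against 1.5. By min-entropy, Q1 leaks more: 1.263 bits against 1.

Zhu and Srivatsa [1] construct such a conflict for every two Rényi orders. They conclude that conflicts are very common, and they propose to compare programs only up to constant factors. Their construction shows that conflicts exist, but leaves open how often they occur.

The same question arises for quantum states. Nielsen [3] conjectured that two random bipartite pure states can almost never be converted into one another by local operations and classical communication (LOCC). Cunden, Facchi, Florio and Gramegna [4] related this to persistence probabilities and predicted power-law decay. Jain, Kwan and Michelen [5] proved that the probability tends to zero; see also [6] for related work on majorization. We know of no earlier power-law bound. When a catalyst is allowed, convertibility is equivalent to the agreement of all Rényi orders, including the negative ones [7, 8].

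In this paper we find the leading asymptotics of the logarithm of the probability of agreement in both settings (Theorems 3.1 and 4.1). The key idea is to treat the Rényi order as time. After a change of scale, the leakage difference is close to a stationary Gaussian process, and a conflict is a change of sign. For quantum states, time is $\log\alpha$ and runs until $\alpha\approx n^{2/3}$. The limiting process has the known persistence exponent $3/16$, which gives $\frac23\cdot\frac3{16}=\frac18$.

A central limit theorem cannot prove this, because the event has vanishing probability. We need couplings whose failure probability is much smaller than that of the event. We must also control the non-Gaussian orders conditionally on it.

The reduction to Gaussian persistence follows the work of Dembo, Poonen, Shao and Zeitouni [9] on random polynomials. The Gaussian regime in Section 3 is that of the random energy model [10, 11]. The expansion of a tridiagonal model over random walk bridges in Section 4 is in the spirit of Gorin and Shkolnikov [12].

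**Outline.** Section 2 presents the model and the known results we use. Section 3 treats deterministic programs and Section 4 treats quantum programs. Section 5 gives applications, and Section 6 concludes.

## 2 Model Framework

From now on logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A *deterministic program* is a map from a set of $N$ secrets to a set of $m$ outputs. Its *spectrum* $p$ is the output distribution under a uniform secret. A *quantum program* prepares a unit vector in $\mathbb C^n\otimes\mathbb C^n$ and releases the second register. Its spectrum $p$ is the list of eigenvalues of the released state. In both cases the *leakage* of order $\alpha$ is
$$IL_\alpha=H_\alpha(p)=\frac1{1-\alpha}\log\sum_i p_i^\alpha ,$$
with the usual limits at $\alpha=0,1,\infty$. Two programs are *conflict-free* if one leaks at most as much as the other for every $\alpha\in[0,\infty]$.

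For deterministic programs this is the leakage of [1]. The two definitions are consistent: running a deterministic program on a uniform superposition of secrets releases a state whose eigenvalues are its output probabilities. A *random* deterministic program is a uniformly chosen map. A *random* quantum program prepares a Haar-distributed vector.

For positive vectors $x,y$ of length $n$, write
$$Z_x(\alpha)=\sum_i x_i^\alpha,\qquad \Lambda_x=\log\frac{Z_x}{n},\qquad D=Z_x-Z_y,\qquad \psi=\Lambda_x-\Lambda_y .$$
For real $\alpha$ define
$$\Phi_\alpha(x)=\frac{\Lambda_x(\alpha)-\alpha\Lambda_x(1)}{\alpha(\alpha-1)} .$$
This is the second divided difference of $\Lambda_x$ at $0,1,\alpha$. It is continuous in $\alpha$ and unchanged when $x$ is rescaled. For a probability vector and $\alpha>0$ it equals $(\log n-H_\alpha)/\alpha$. Thus a larger $\Phi_\alpha$ means less leakage, and we must study the sign of
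$$\Phi_\alpha(x)-\Phi_\alpha(y)=\frac{\psi(\alpha)-\alpha\psi(1)}{\alpha(\alpha-1)}. \tag{1}$$

A centered stationary Gaussian process $S$ has *persistence exponent* $\vartheta$ if
$$P(S>0\text{ on }[0,T])=e^{-(\vartheta+o(1))T}.$$
We use two known cases.

* For covariance $e^{-t^2/2}$ the exponent exists and lies in $(0,\infty)$; see [13]. We call it $\kappa$.
* For covariance $\operatorname{sech}(t/2)$ the exponent is $3/16$. This value was found by Poplavskyi and Schehr [14]. FitzGerald, Tribe and Zaboronski [15] give a rigorous proof, stated for the real zeros of the Gaussian power series.

**Lemma 2.2.** *For either process, and any real $\delta_T\to0$, we have $P(S\ge\delta_T\text{ on }[0,T])=e^{-(\vartheta+o(1))T}$.*

*Proof.* Let $r$ be the covariance. The function $f(t)=\int_{-1}^{T+1}r(t-s)\,ds$ is at least $c$ on $[0,T]$, and its squared Cameron–Martin norm is $O(T)$. A shift by $O(|\delta_T|)f$ therefore has a density whose $L^q$ norm is $e^{o(T)}$, for each fixed $q$. Apply Hölder's inequality in both directions and let $q\to\infty$. ∎

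We also use the following standard tools.

* *Harris's inequality.* Increasing events of independent real variables are positively correlated.
* *Rio's inequality* [16]. For $p\ge2$, martingale differences satisfy $\|\sum M_j\|_p^2\le(p-1)\sum\|M_j\|_p^2$.
* *Yurinskii's coupling* [17, Chapter 10]. Let $\xi_i$ be independent centered vectors in $\mathbb R^K$, and put $\beta=K\delta^{-3}\sum E|\xi_i|^3$. Then $\sum\xi_i$ can be coupled to a Gaussian vector with the same covariance so that their distance exceeds $3\delta$ with probability at most $C\beta(1+|\log\beta|/K)$.
* *Suprema.* If $|I|\ge1$, then $\sup_I|f|\le\int_I(|f|+|f'|)$. We combine this with Markov's inequality or Gaussian concentration to turn pointwise bounds on a process and its derivative into uniform bounds.

## 3 Conflicts in Random Deterministic Programs

Let $\pi(N,m)$ be the probability that two independent random deterministic programs are conflict-free. As in [1], we hold the number of outputs fixed while the secret grows.

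**Theorem 3.1.** *As $m\to\infty$, both $\liminf_{N\to\infty}\pi(N,m)$ and $\limsup_{N\to\infty}\pi(N,m)$ equal*
$$\exp\Big(-(\kappa+o(1))\sqrt{\tfrac12\log m}\Big).$$

In this section $x_i=e^{g_i}$ and $y_i=e^{\tilde g_i}$ for $i\le m$, where all $g_i,\tilde g_i$ are independent standard normals. Put $h=\sqrt{2\log m}$ and
$$X(\theta)=\frac{e^{-\theta^2}D(\theta)}{\sqrt{2m}},\qquad B(\theta)=e^{-\theta^2/2}\sum_{j\ge1}\frac{\zeta_j\theta^j}{\sqrt{j!}},$$
with independent standard normals $\zeta_j$. The processes $X$ and $B$ have the same covariance. Adding the term $\zeta_0e^{-\theta^2/2}$ to $B$ gives the stationary process with exponent $\kappa$.

**Lemma 3.2.** *Let $h$ be large and $h^{0.4}\le r\le h/4$. There is a coupling in which, with probability at least $1-e^{-r^2/50}$, the process $X-B$ and its first two derivatives are at most $e^{-r^2/50}$ in absolute value on $[0,h/2-r]$.*

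*Proof.* Let $f_\theta(g)=e^{\theta g-\theta^2}$. Each derivative of $f_\theta$ in $\theta$ is $f_\theta$ times a fixed polynomial in $g-2\theta$. Also $f_\theta^2$ is the density of $\mathcal N(2\theta,1)$ with respect to $\mathcal N(0,1)$. Hence derivatives of any fixed order have variance $O(1)$.

For $0\le\theta\le h/2-r$ and derivatives of order at most two, the region $|g|>h$ contributes at most $Ce^{-r^2}$ to the second moment. On $|g|\le h$ we have $m^{-1/2}f_\theta(g)\le e^{-(h/2-\theta)^2}\le e^{-r^2}$.

Put $q=e^{r^2/20}$. Record $X,X',X''$ on a grid of mesh $1/q$, with each $f_\theta$ truncated to $|g|\le h$. This is a sum of independent centered vectors of dimension $K=O(hq)$. Yurinskii's coupling with $\delta=1/q$ has
$$\beta\le CK^{5/2}q^3h^2e^{-r^2}\le e^{-r^2/2}.$$
Undoing the truncation, in the sum or in its Gaussian counterpart, moves the vector by more than $1/q$ with probability at most $CKq^2e^{-r^2}$. Finally, the first three derivatives of both processes are uniformly at most $\sqrt q$, except with probability $Ch/\sqrt q$. This controls the points between the grid points. ∎

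*Proof of Theorem 3.1.* The idea is that the Gaussian regime lasts for time $h/2$. One large output probability settles all later times, and a slight stretching of one spectrum settles the earliest times.

**The limit $N\to\infty$.** Put $\epsilon=\sqrt{m/N}$ and $v_i=\epsilon^{-1}\log(mp_i)$. With probability tending to one all $p_i$ are positive, and $v$ converges in law to $(g_i-\bar g)_i$.

Let $\theta=\epsilon\alpha$. Then $\epsilon^{-2}\Phi_\alpha(p)$ is the divided difference of $s\mapsto\log\sum_i e^{sv_i}$ at $0,\epsilon,\theta$. After multiplication by $1+\theta$, this is jointly continuous in $v$, $\epsilon\ge0$ and $\theta\in[0,\infty]$. Define
$$Q(\theta)=(1+\theta)\,\frac{\psi(\theta)-\theta\psi'(0)}{\theta^2},\qquad \theta\in[0,\infty]. \tag{2}$$
Both limits in the theorem then lie between $P(\min Q>0)$ and $2P(\min Q\ge0)$. We show that these probabilities are $e^{-(\kappa/2+o(1))h}$. Call a probability *negligible* if it is $O(e^{-Mh})$ for every $M$.

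**Upper bound.** Outside a negligible event, $|\psi'(0)|\le h/\sqrt m$ and $Z_y(\theta)\le2me^{\theta^2/2}$ on $[0,h/2]$. The second bound holds because the relative variance is at most $e^{\theta^2}/m\le m^{-1/2}$, with an extra factor $O(h^2)$ for the derivative.

If $Q\ge0$, then $D\ge Z_y\psi\ge-Z_y\theta h/\sqrt m$. Hence $X\ge-o(1)$ on $[\sqrt h,h/2]$. Apply Lemma 3.2 with $r=h^{0.6}$, and then Lemma 2.2. The term $\zeta_0e^{-\theta^2/2}$ is harmless, since $|\zeta_0|\le h$ outside a negligible event.

**An increasing event.** Let $G=\{D\ge0\text{ on }[1,\infty)\}$. Split this half-line at $\theta_1=h/2-h^{0.6}$ and $\theta_2=h/2-h^{0.4}$. The three resulting events are increasing in $(g,-\tilde g)$.

For the first, we can make $B\ge c$ on $[1,\log h]$ with probability $e^{-o(h)}$. It suffices that $\zeta_j\ge1$ for $j\le(\log h)^3$ and that the remaining series is small. Harris's inequality and Lemmas 2.2 and 3.2 then give probability at least $e^{-(\kappa/2+o(1))h}$ on $[1,\theta_1]$.

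For the second, Lemma 3.2 with $r=h^{0.4}$ gives probability at least $e^{-Ch^{0.6}}-e^{-h^{0.8}/50}=e^{-o(h)}$.

For the third, let $U(s)$ count the $i\ge2$ with $h-s<g_i\le h$, and define $\tilde U(s)$ likewise. Chernoff's bound gives
$$E|U(s)-\tilde U(s)|\le\sqrt{2mP(g_1>h-s)}\le\sqrt2\,e^{(h^{0.4}+1)^2+(\theta_2-1)s}.$$
For $\theta_2\le\theta\le h$, the difference of the sums of $e^{\theta(g-h)}$ over these points is at most $h\int_0^\infty e^{-\theta_2s}|U-\tilde U|\,ds$. For $\theta\ge h$, use $E\sum_i e^{h(\tilde g_i-h)}=1$. So, with probability tending to one, all variables other than $g_1$ are at most $h$ and
$$e^{-\theta h}\big(D(\theta)-e^{\theta g_1}\big)\ge-e^{2h^{0.8}}\qquad\text{for all }\theta\ge\theta_2 .$$
If also $g_1\ge h+h^{-0.1}$, then $D\ge0$ on $[\theta_2,\infty)$. This independent condition has probability at least $m^{-1}e^{-2h^{0.9}}$. The $m$ choices of the exceptional index give disjoint events, so the third event has probability $e^{-o(h)}$.

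By Harris's inequality, $P(G)\ge e^{-(\kappa/2+o(1))h}$.

**Small times on $G$.** Fix $\eta>0$. Split $B=B_0+B_1$ according to whether $j\le h/2$ or $j>h/2$. The process $B_0$ and its derivative have variance $O(e^{-ch})$ on $[\sqrt h,\theta_1]$. The same holds for $B_1$ and its first three derivatives on $[0,1]$. The two parts are independent, and $\|B_0\|_{C^2[0,1]}$ has Gaussian tails, uniformly in $h$. Lemmas 2.2 and 3.2 therefore give
$$P\big(G,\ \|X\|_{C^2[0,1]}>\eta\sqrt h\big)\le e^{-(\kappa/2+c\eta^2+o(1))h}=o(P(G)).$$

Discard this part of $G$. Discard also the event $|g|^2>m+C\sqrt{mh}$, with $C$ large, and the negligible event that $Z_x/m$ or $Z_y/m$ is not close to its mean in $C^2[0,1]$. On what remains, $\Lambda_x''\ge c$ on $[0,1]$, and $\|\psi\|_{C^2[0,1]}\le C\eta\sqrt{h/m}$. Since $\psi\ge0$ on $[1,\infty)$, it follows that $Q\ge-C\eta\sqrt{h/m}$ everywhere.

**Stretching.** Replace $g$ by $(1+t)g$. By convexity, $\Lambda_x(\theta)-\theta\Lambda_x'(0)$ increases by at least $ct\theta\min(\theta,1)$. So $t=C'\eta\sqrt{h/m}$, with $C'$ large, makes $\min Q>0$. On our event this map multiplies Gaussian measure by at least
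$$\exp\big(-t(|g|^2-m)-Ct^2m\big)\ge e^{-O(\eta)h}.$$
Letting $\eta\to0$ completes the proof. ∎

## 4 Quantifying Conflicts in Random Quantum Programs

**Theorem 4.1.** *Let $p,q$ be the spectra of two independent Haar-random unit vectors in $\mathbb C^n\otimes\mathbb C^n$. As $n\to\infty$, each of the following events has probability $n^{-1/8+o(1)}$:*

1. *$H_\alpha(p)\le H_\alpha(q)$ for all $\alpha>1$;*
2. *the two programs are conflict-free;*
3. *$\inf_{\alpha\in\mathbb R}(1+|\alpha|)\big(\Phi_\alpha(p)-\Phi_\alpha(q)\big)>0$.*

By symmetry it suffices to bound the first probability from above and the third from below. We first approximate $D$ by a Gaussian process. We then build an increasing event that settles all large orders, and show that conditioning on it hardly disturbs the other orders. Two deformations of the spectrum finish the proof.

Put $L=\log n$ and $a=\lceil L^{1/20}\rceil$, and fix a small $\varepsilon\in(0,1/6)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-M})$ for every $M$.

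**Random matrix facts.** Let $x$ be the eigenvalues of $WW^*/(4n)$, where $W$ is an $n\times n$ matrix of independent standard complex Gaussians. Let $y$ be an independent copy. Normalizing $x,y$ gives $p,q$. We use these standard facts [18, 19].

* **(F1)** The density of $x$ is proportional to $\prod_{i<j}(x_i-x_j)^2e^{-4n\sum x_i}$. In particular $P(x_{\min}>s)=e^{-4n^2s}$.
* **(F2)** For Lipschitz $f$, the sum $\sum f(\sqrt{x_i})$ is w.o.p. within $L\operatorname{Lip}(f)$ of its mean.
* **(F3)** W.o.p. $x$ is *regular*: $x_{\max}\le2$, and each of $[\frac18,\frac14]$ and $[\frac12,1]$ contains at least $cn$ coordinates.
* **(F4)** $4nZ_x(1)$ has the Gamma distribution of shape $n^2$, so w.o.p. $|\psi(1)|\le L/n$. The diagonal entries of $(WW^*)^{-1}$ are reciprocals of standard exponentials. By truncation, $Z_x(-1)\le Cn^2L$ with probability at least $1/2$.

We also use the bidiagonal model [20]. For $1\le j<2n$, put $d_j=n-\lfloor j/2\rfloor$ and $u_j=d_j/n$. Let the variables $nw_j$ be independent Gammas of shapes $d_j$. Let $J$ be the symmetric tridiagonal $2n\times2n$ matrix with zero diagonal and $J_{j,j+1}=\sqrt{w_j}/2$. Its eigenvalues have the law of $\pm\sqrt{x_i}$.

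Write $w_j$ as an increasing function of a standard normal $g_j$. The quantile inequality [21], together with the Gamma tail bound when $|g_j|>c\sqrt{d_j}$, gives
$$|nw_j-d_j-\sqrt{d_j}\,g_j|\le C(1+g_j^2).$$
When computing $w_j$ we clip $g_j$ to $[-L,L]$. This changes nothing w.o.p. and preserves monotonicity. Put $\xi_j=\log(w_j/u_j)$. For all $j$,
$$|w_j-u_j|\le\frac{CL}{\sqrt n},\qquad \|w_j-u_j\|_4\le\frac{C\sqrt{d_j}}n,\qquad \|\xi_j\|_4\le\frac C{\sqrt{d_j}}. \tag{3}$$
For $j\le n$ we also have
$$|\xi_j|\le\frac{C(1+|g_j|)}{\sqrt n},\qquad \big\|\xi_j-g_j/\sqrt{d_j}\big\|_p\le\frac{C_p}n. \tag{4}$$
Tildes denote the corresponding variables for $y$. Finally, put $b(\alpha)=\Gamma(\alpha+\frac12)/(\sqrt\pi\,\Gamma(\alpha+1))$, so that $b(k)=4^{-k}\binom{2k}k\asymp k^{-1/2}$.

**Lemma 4.2.** *Let $k$ be an integer with $a\le k\le3n^{2/3}$, and put $z=n/k^{3/2}$. Then $EZ_x(k)\le Cz$, and $EZ_x(k)\ge cz$ if $z$ is large enough. Moreover,*
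$$Z_x(k)-EZ_x(k)=\frac{kb(k)}{2\sqrt n}\sum_ju_j^{k-1/2}g_j+\rho_1+\rho_2,$$
*where $\|\rho_1\|_p\le C_pz^{-1/2}$ for every $p\ge2$, and w.o.p. $|\rho_2|\le0.9^kL^3$.*

*Proof.* The key point is that a typical closed walk hardly feels the noise. Expanding $\frac12\operatorname{Tr}J^{2k}$ gives
$$Z_x(k)=\tfrac12\,4^{-k}\sum_\gamma\prod_jw_j^{\ell_j(\gamma)}. \tag{5}$$
Here $\gamma$ runs over the closed nearest-neighbour walks of length $2k$ on $\{1,\dots,2n\}$, and crosses edge $j$ exactly $2\ell_j$ times. Thus $\sum_j\ell_j=k$. A walk is specified by a starting point and a bridge. For a fixed bridge and edge, the sum of $\ell_j$ over all integer starting points is $k$.

Let $R$ be the width of the range of a uniform bridge, and let $V=\sum_j\ell_j^2$. Then $R/\sqrt k$ and $V/k^{3/2}$ have exponential moments of every fixed order, bounded uniformly in $k$. For $R$, reflection gives $P(R\ge r)\le Ce^{-cr^2/k}$. For $V$, let $V_s$ be the number of visits to the site occupied at time $s$, so that $V\le\sum_{s=1}^{2k}V_s$. By cyclic symmetry, each $V_s$ is distributed as the number of returns to the origin. Hence
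$$P(V_s\ge r)=2^r\binom{2k-r}k\Big/\binom{2k}k\le e^{-r(r-1)/(4k)},$$
and Jensen's inequality gives the claim.

Walks starting beyond $n/2$ use only weights below $0.8$. Their total contribution is at most $n\,0.8^k$, and its derivative in each $w_j$ is at most $k\,0.8^{k-1}$. By (3) and the bounded differences inequality, its fluctuation can be put into $\rho_2$.

The other walks use only edges $j\le n$. They contribute $\sum_\gamma\omega(\gamma)\exp(\sum_j\ell_j\xi_j)$, where $\omega(\gamma)=\frac124^{-k}\prod_j u_j^{\ell_j}$. If such a walk crosses edge $j$, then
$$\omega(\gamma)=\tfrac12\,4^{-k}u_j^k\,e^{O(kR/n)}. \tag{6}$$
Put $c_j=\sum_\gamma\omega(\gamma)\ell_j$, and let $F$ be this contribution minus $\sum_j c_j\xi_j$.

Resample $\xi_j$ to $\xi_j^*$. The change in $F$ is at most
$$|\xi_j-\xi_j^*|\sum_\gamma\omega(\gamma)\ell_jU_\gamma e^{U_\gamma},\qquad U_\gamma=\Big|\sum_{i\ne j}\ell_i\xi_i\Big|+\ell_j(|\xi_j|+|\xi_j^*|).$$
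By (4) and $V\ge k$, the sub-Gaussian norm of $U_\gamma$ is at most $C\sqrt{V/n}$. By Minkowski's inequality and (6), the change has $L^p$ norm at most
$$\frac{C_p}{\sqrt n}\,kb(k)u_j^k\;E\Big[\sqrt{V/n}\;e^{C_p(V+kR)/n}\Big]\le C_p\sqrt{k/n}\;u_j^k\,z^{-1/2}.$$
Since $\sum_j u_j^{2k}\le Cn/k$, Rio's inequality gives $\|F-EF\|_p\le C_pz^{-1/2}$.

It remains to identify the linear part. A translated bridge through edge $j$ can leave the vertex set on the left only if $R\ge j$. So (6) gives
$$c_j=\tfrac12kb(k)u_j^k\Big(1+O\big(z^{-1}+e^{-cj^2/k}\big)\Big)\qquad(j\le n/4),$$
and $c_j=O(\sqrt k\,u_j^k)$ for all $j$. By (4), replacing $\xi_j-E\xi_j$ by $g_j/\sqrt{d_j}$ costs $O(n^{-1/2})$ in $L^p$. Replacing $c_j$ by its main term then costs a Gaussian variable. Its part from $j\le n/4$ has variance $O(1/z)$ and goes into $\rho_1$. Its other part has standard deviation $O(0.9^k)$ and goes into $\rho_2$.

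For the mean, use $e^{-Ck/n}\le E\exp(\sum\ell_j\xi_j)\le e^{CV/n}$, the bridge bounds, and $\sum_\gamma\omega(\gamma)=k^{-1}\sum_jc_j$. ∎

The linear approximation to $D$ is therefore
$$\frac{\alpha b(\alpha)}{2\sqrt n}\sum_ju_j^{\alpha-1/2}(g_j-\tilde g_j). \tag{7}$$
Take a Brownian motion $\mathcal B$ whose increment over $[1-\frac j{2n},1-\frac{j-1}{2n}]$ is $(g_j-\tilde g_j)/(2\sqrt n)$, and define
$$Y(\alpha)=\alpha b(\alpha)\int_0^1u^{\alpha-1/2}\,d\mathcal B(u).$$
For $a\le\alpha\le3n^{2/3}$, the difference between (7) and $Y$ has standard deviation $O(\alpha/n)$, and so does its derivative. The variance of $Y(\alpha)$ is $\alpha b(\alpha)^2/2\asymp1$, and
$$\operatorname{Corr}\big(Y(\alpha),Y(\beta)\big)=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}=\operatorname{sech}\frac{\log\alpha-\log\beta}2 .$$
In the time $\log\alpha$, the normalized process is the stationary process with exponent $3/16$.

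**Proposition 4.3.** *W.o.p., for all real $\alpha\in[a,n^{2/3-\varepsilon}]$,*
$$|D(\alpha)-Y(\alpha)|\le1/L\qquad\text{and}\qquad Z_x(\alpha),\,Z_y(\alpha)\asymp n\alpha^{-3/2}.$$

*Proof.* At the integers in $[a,2n^{2/3-\varepsilon}]$, Lemma 4.2 gives both statements w.o.p., with $L^{-2}$ in place of $1/L$. It also gives $Z_x(\lfloor n^{2/3}\rfloor)\le n$ w.o.p. Hence $x_{\max}\le1+1/\alpha$ throughout this range, and likewise for $y$. The bounds on $Z_x,Z_y$ at real orders follow.

On $[0,\sqrt{1+1/\alpha}]$, the function $s^{2\alpha}(\log s^2)^{100}$ has Lipschitz constant $O(\alpha^{-99})$. Extend it by a constant, and apply (F2) on a polynomially fine grid of orders. We obtain $|D^{(100)}(\alpha)|\le CL\alpha^{-99}\le L^{-2}$ uniformly, w.o.p. The same bound holds for $Y^{(100)}$, whose standard deviation is $O(\alpha^{-100})$. Lagrange interpolation of $D-Y$ at 100 consecutive integers gives $|D-Y|\le CL^{-2}$. ∎

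We now construct the increasing event. Call the variables $g_j,\tilde g_j$ with $j\le n/L^2$ the *head*.

**Lemma 4.4.** *There are events $G\subset G_0$, with $G_0$ determined by the head and $G$ by the variables with $j\le n$, such that for large $n$*
$$P(G)\ge n^{-1/8-C\varepsilon},\qquad P(G\mid G_0)\ge L^{-C},$$
*where $C$ does not depend on $\varepsilon$. W.o.p., the event $G$ implies*
$$\psi(\alpha)\ge L^{1/50}\alpha/n\qquad\text{for all }\alpha\ge a. \tag{8}$$

*Proof.* We intersect several events, all increasing in $(g,-\tilde g)$.

*Gaussian orders.* Put $\delta=1/\log L$. Let $E_1$ be the event that the part of (7) with $j\le n$ is at least $\delta$ on $[a,L^4]$. Let $E_2$ be the event that the head part of (7) is at least $\delta$ on $[L^4,n^{2/3-\varepsilon}]$. On these ranges the partial sums are w.o.p. within $1/L$ of $Y$. Lemma 2.2 gives
$$P(E_1)\ge L^{-C},\qquad P(E_2)\ge n^{-1/8-o(1)}.$$
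By Proposition 4.3, these events imply $\psi(\alpha)\ge c\delta\alpha^{3/2}/n$ w.o.p. This gives (8) up to $n^{2/3-\varepsilon}$.

*Orders near $n^{2/3}$.* Let $k_*=\lfloor c_0n^{2/3}\rfloor$, with $c_0$ a small constant. Cover $[n^{2/3-\varepsilon},k_*]$ by $O(\varepsilon L)$ intervals $[k,2k]$, with integers $\frac12n^{2/3-\varepsilon}\le k\le k_*$. Fix one of them and put $z=n/k^{3/2}$.

By stationarity and a Cameron–Martin shift, $Y\ge2$ on $[k,2k]$ with probability at least an absolute constant. Choose $O(z)$ integers in this interval, including its endpoints, with gaps at most $k/z$. Apply Lemma 4.2 with $p=4$. Except with probability $O(1/z)$, we have $|D-Y|\le\frac14$ at all these integers, and $Z_x,Z_y\le Cz$ at $\lfloor k/2\rfloor$ and $3k$. On $[k,2k]$,
$$Z_x''\le Ck^{-2}\big(Z_x(\lfloor k/2\rfloor)+Z_x(3k)\big),$$
and likewise for $y$. Linear interpolation of $D$ therefore has error $O(1/z)$. If $c_0$ is small, then with probability at least $c$ we have $D\ge\frac32$ and $Z_y\le Cz$ throughout $[k,2k]$.

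Let a superscript $0$ mean that all weights outside the head are set to zero. By (5), this lowers the power sums at the integers in $[k,2k]$ by at most $ne^{-ck/L^2}$. Let $T_k$ be the event that $Z^0_x-Z^0_y\ge1$ and $Z_y^0\le Cz$ at all these integers. It is increasing by (5), it is determined by the head, and $P(T_k)\ge c$.

On $T_k$ we have $\psi\ge ck^{3/2}/n$ at these integers. The same holds between them, because $0\le\Lambda_x''(\alpha),\Lambda_y''(\alpha)\le CL^2/\alpha^2$. Indeed, $\Lambda_x''$ is the variance of $\log x_i$ under the weights $x_i^\alpha/Z_x(\alpha)$, and the set $\{x_i\le e^{-s}x_{\max}\}$ has weight at most $ne^{-\alpha s}$.

*The remaining orders.* Let $T_*$ be the event $(x^0_{\max})^{k_*}\ge2Z_y^0(k_*)+1$. It is increasing, since the top eigenvalue of a nonnegative matrix increases with its entries.

Test $J$ on the vector $(\sin\frac{\pi i}{M+1})_{i\le M}$, where $M=\lfloor n^{1/3}\rfloor$. W.o.p. the Rayleigh quotient is $1-O(n^{-2/3})$ plus a centered Gaussian of standard deviation $\asymp n^{-2/3}$. So $(x^0_{\max})^{k_*}$ exceeds any given constant with probability bounded below. Since $EZ_y(k_*)=O(1)$, we get $P(T_*)\ge c$.

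On $T_*$, for $\alpha\ge k_*$,
$$Z_y(\alpha)\le Z_y(k_*)^{\alpha/k_*}\le2^{-\alpha/k_*}Z_x(\alpha),$$
which gives (8).

Take $G_0=E_2\cap T_*\cap\bigcap_kT_k$ and $G=G_0\cap E_1$. Harris's inequality gives both probability bounds. ∎

From now on $\varepsilon$ is small enough that $P(G)\ge n^{-1/4}$.

**Lemma 4.5.** *Let $0\le t\le1$, and let $F$ be a function of the weights of both matrices. Suppose that $|\partial F/\partial w|\le\min(1/w,1/t)$ for each weight $w$, throughout the range of the weights. Then*
$$E\big[\,|F-EF|^4\mid G\,\big]^{1/4}\le C\Big(\log L+\sqrt{\min(L,\log(1/t))}\Big).$$
*The same bound holds without conditioning.*

*Proof.* Expose first the head, then the other variables with $j\le n$, and then the rest. This splits $F-EF$ into three martingale sums. Each increment is at most $|\xi_j|+E|\xi_j|$ in absolute value, or the same with tildes.

By (4) and Rio's inequality, the first sum has $L^p$ norm at most $Cp/L$. Take $p=L$. Conditioning on $G$ multiplies this norm by at most $P(G)^{-1/p}\le C$.

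Given any head, the second sum has $L^p$ norm at most $Cp$. The same is therefore true given $G_0$. Take $p=\log L$, and use $P(G\mid G_0)^{-1/p}\le C$.

Given the variables with $j\le n$, which determine $G$, the squared $L^4$ norm of the third sum is by (3) at most
$$C\sum_{d=1}^n\min\Big(\frac1d,\frac d{n^2t^2}\Big)\le C\big(1+\min(L,\log(1/t))\big).$$
Adding the three bounds proves the lemma. ∎

**Lemma 4.6.** *Fix $\eta\in(0,\frac14)$. For large $n$, with probability at least $\frac13n^{-\eta}P(G)$, the vector $x$ is regular and*
$$\Phi_\alpha(x)-\Phi_\alpha(y)\ge-\frac{C\sqrt L\,(\log L)^{-1/4}}{n(1+|\alpha|)}\qquad\text{for all real }\alpha. \tag{9}$$

*Proof.* We collect bounds that hold with probability $1-o(1)$ given $G$, and then shrink the smallest coordinate of $x$.

**Conditional bounds.** An event of probability $O(1/n)$ has conditional probability $o(1)$. So we may assume regularity of $x$ and $y$, Proposition 4.3, inequality (8), and
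$$n^{-3}\le x_{\min},\,y_{\min}\le n^{-2+\eta/4}.$$

For $\frac23\le\alpha\le a$ and $i\le2$, the function $f(s)=|s|^{2\alpha}(\log s^2)^i$ has derivative $O(\alpha)$ on the possible spectrum of $J$. The derivative of $\operatorname{Tr}f(J)$ in $\log w_j$ is $J_{j,j+1}f'(J)_{j,j+1}$. So Lemma 4.5, with $t=1$ or $t=0$ as appropriate, applies to $D(1)$ and to $D^{(i)}(\alpha)/(C\alpha)$.

For the latter we need a sharper estimate of the third martingale sum. The same derivative formula shows that $D^{(i)}(\alpha)/(C\alpha)$ is $1$-Lipschitz in each $\sqrt{w_j}$. By (3), $\|\sqrt{w_j}-\sqrt{u_j}\|_4\le C/\sqrt n$, so the third sum has $L^4$ norm $O(1)$. Thus $D^{(i)}(\alpha)$ has conditional $L^4$ norm $O(\alpha\log L)$. We may therefore assume
$$|\psi(1)|\le\frac{(\log L)^2}n,\qquad \sup_{[2/3,\,a]}\big(|D|+|D'|\big)\le a^3. \tag{10}$$

Next put $\Delta(t)=\sum\log(t+x_i)-\sum\log(t+y_i)$. Expanding the tridiagonal determinant gives
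$$\prod_i(t+x_i)=\sum_{\mathcal M}t^{\,n-|\mathcal M|}\prod_{j\in\mathcal M}\frac{w_j}4 ,$$
where $\mathcal M$ runs over the matchings of the path. The derivative of its logarithm in $\log w_j$ is the weighted fraction of matchings that contain $j$. This fraction is at most $\min(1,w_j/(4t))$, as one sees by deleting $j$ from the matching. Lemma 4.5 thus applies to $\Delta(t)$ for $t\le1$. It also gives conditional $L^4$ norm at most $C(\log L)/t$ for $t\ge1$. We may assume
$$|\Delta(0)|+\Big(\int_{n^{-5}}^\infty\Delta(t)^4\,\frac{dt}t\Big)^{1/4}+\int_1^\infty t^{-1/3}|\Delta(t)|\,dt\le L^{4/5}, \tag{11}$$
since the left side has conditional mean $O(L^{3/4})$.

The sum $Z_y(-1)$ is the ratio of the coefficients of $t^1$ and $t^0$ in the matching polynomial of $y$. Hence Lemma 4.5, with $t=0$, applies to $\log Z_y(-1)$. Its unconditional form and (F4) show that the mean is at most $2L+O(\sqrt L)$. We may assume
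$$Z_y(-1)\le1/t_0,\qquad\text{where }t_0=n^{-2-\eta/4}. \tag{12}$$

For $0<\alpha<1$ we have the identity
$$\frac{D(\alpha)}\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty t^{\alpha-1}\Delta(t)\,dt .$$
For $0<\alpha\le\frac23$ it gives
$$\frac{|D(\alpha)|}\alpha\le\int_0^\infty\alpha e^{-\alpha s}|\Delta(e^{-s})|\,ds+\int_1^\infty t^{-1/3}|\Delta(t)|\,dt. \tag{13}$$
Put $\alpha_0=(\log L)/(100L)$. For $\alpha\in[\alpha_0,\frac23]$ we have $\alpha e^{-\alpha s}\le Ce^{-\alpha_0s/2}/(1+s)$. Also $E[\,|\Delta(e^{-s})|\mid G\,]\le C(\log L+\sqrt s)$. So the supremum of (13) over this range has conditional mean $O(\alpha_0^{-1/2})$. We may assume
$$\sup_{[\alpha_0,\,2/3]}|D(\alpha)|/\alpha\le\sqrt L\,(\log L)^{-1/4}. \tag{14}$$

**Shrinking.** Let $\mathcal E$ be the set of pairs $(x,y)$ that satisfy the spectral conclusions just listed. Its probability under the true, unclipped law is at least $P(G)/3$. Put $s_0=x_{\min}$, and replace this coordinate by $n^{-\eta}s_0$. On ordered vectors the map is injective and has Jacobian $n^{-\eta}$. It increases the density (F1). So the image of $\mathcal E$ has the required probability, and its first component is still regular.

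Let $\hat D,\hat\psi$ refer to the new pair. The bounds (10) persist up to a constant factor. We verify (9) in five ranges, using (1).

*Orders $\alpha\ge a$.* Here $\hat\psi(\alpha)\ge\psi(\alpha)-2n^{-\alpha}$. By (8) and (10), the numerator in (1) is positive.

*Orders $\frac23\le\alpha\le a$.* Both power sums are at least $cna^{-3/2}$, and their derivatives are $O(n)$. So (10) gives $|\hat\psi'|\le Ca^6/n$. By the mean value theorem, (1) is $O(a^6/(n\alpha))$. This suffices, because $a^6=O(L^{0.3})$.

For $\alpha\le\frac23$, expression (1) equals $(\hat\psi(1)-\hat\psi(\alpha)/\alpha)/(1-\alpha)$. It is enough to bound $\hat\psi(\alpha)/\alpha$ from above.

*Orders $0<\alpha\le\frac23$.* We have $\hat\psi\le\hat D/Z_y$, with $\hat D\le D$ and $Z_y\ge cn$. So (14) settles $\alpha\ge\alpha_0$.

For $\alpha\le\alpha_0$, note that $|\Delta(t)-\Delta(0)|\le1$ when $t\le n^{-5}$. Hölder's inequality, (11) and (13) give $|D(\alpha)|/\alpha\le L^{4/5}+1$. On the other hand,
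$$\frac{D(\alpha)-\hat D(\alpha)}\alpha\ge\eta L\,(n^{-\eta}s_0)^\alpha\ge\eta Ln^{-4\alpha_0}=\eta L^{0.96}.$$
Hence $\hat\psi(\alpha)\le0$.

*Orders $-1<\alpha<0$.* Here
$$\hat D(\alpha)=\frac{\alpha\sin\pi\alpha}\pi\int_0^\infty t^{\alpha-1}\Psi(t)\,dt,\qquad \Psi(t)=\sum_i\log\Big(1+\frac t{\hat x_i}\Big)-\sum_i\log\Big(1+\frac t{y_i}\Big).$$
For $t\le t_0$, (12) gives $\Psi(t)\ge\log(1+n^{\eta/2}t/t_0)-t/t_0\ge0$. For $t\ge t_0$,
$$\Psi(t)=\Delta(t)-\Delta(0)+\log\frac{1+n^\eta t/s_0}{1+t/s_0}\ge\frac{\eta L}2-\log2-|\Delta(t)-\Delta(0)|.$$
The probability measure on $[t_0,\infty)$ proportional to $t^{\alpha-1}dt$ has density at most one with respect to $dt/t$. By (11), the mean of $|\Delta(t)-\Delta(0)|$ under it is at most $L^{4/5}$. Therefore $\hat D(\alpha)\ge0$, that is, $\hat\psi(\alpha)/\alpha\le0$.

*Orders $\alpha\le-1$.* By (12), $Z_y(\alpha)\le t_0^\alpha\le(n^{-\eta}s_0)^\alpha$. Again $\hat D(\alpha)\ge0$.

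The orders $0$ and $1$ follow by continuity. ∎

*Proof of Theorem 4.1.* **Upper bound.** On the first event, $\psi(\alpha)\ge\alpha\psi(1)$ for $\alpha>1$. By (F4) and Proposition 4.3, this implies w.o.p. that
$$Y(\alpha)\ge Z_y(\alpha)\psi(\alpha)-\frac1L\ge-\frac{CL}{\sqrt\alpha}-\frac1L\ge-\frac CL\qquad\text{on }[L^4,n^{2/3-\varepsilon}].$$
By Lemma 2.2, the probability is at most $n^{-\frac3{16}(\frac23-\varepsilon)+o(1)}$. Let $\varepsilon\to0$.

**Lower bound.** We remove the small deficit in (9) by replacing $x$ with $x^\tau=(x_i^\tau)_i$. For regular $x$ we have $\Lambda_x''\ge c$ on $[\frac12,3]$, and $\Lambda_x$ is convex everywhere. So, for $1\le\tau\le2$,
$$\frac d{d\tau}\Phi_\alpha(x^\tau)=\frac{\Lambda_x'(\tau\alpha)-\Lambda_x'(\tau)}{\alpha-1}\ge\frac c{1+|\alpha|}.$$
Take $\tau=1+t$ with $t=\eta\sqrt L/n$. For large $n$, this maps the event of Lemma 4.6 into the third event of the theorem.

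It remains to bound the change of measure. In the coordinates $v_i=\log x_i$, the logarithm of the density (F1) at $\tau v$, including the Jacobian, is
$$\mathcal U(\tau)=2\sum_{i<j}\log\Big|\sinh\frac{\tau(v_i-v_j)}2\Big|+n\tau\sum_iv_i-4n\sum_ie^{\tau v_i}+n\log\tau+\text{const}.$$
If $x_{\max}\le2$, then $\mathcal U''\ge-Cn^2$ on $[\frac12,2]$. With $\Xi=\mathcal U'(1)$, it follows that
$$\mathcal U(1+s)\ge\mathcal U(1)+s\Xi-Cs^2n^2\qquad(|s|\le\tfrac12).$$
Since $e^{\mathcal U(1-s)}$ integrates to one, we get $E[e^{-s\Xi};\,x_{\max}\le2]\le e^{Cs^2n^2}$. Taking $s=\sqrt L/n$ gives, for a large constant $C'$,
$$P\big(\Xi<-C'n\sqrt L,\ x_{\max}\le2\big)\le1/n .$$
Remove this set from the event of Lemma 4.6. On the rest, our map multiplies probability by at least $\exp(-C'tn\sqrt L-Ct^2n^2)=n^{-O(\eta)}$. The third event therefore has probability at least $n^{-1/8-O(\varepsilon+\eta)}$. Let $\varepsilon,\eta\to0$. ∎

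## 5 Applications

We first return to deterministic programs. Fix $m\ge2$ and two finite positive orders. As $N\to\infty$, both correspond to $\theta=0$ in (2), and $Q(0)\ne0$ almost surely. So the two orders agree on a random pair with probability tending to one. The conflicts counted by Theorem 3.1 involve orders that grow at least like $\sqrt N$, with min-entropy as the limiting case. A comparison of Shannon entropy with collision entropy would almost never reveal them. The constant-factor comparison of [1] does not see them either, since it puts both programs on the leakage level $\Theta(1)$.

We now apply Theorem 4.1 to entanglement.

**Corollary 5.1.** *Let $\phi_1,\phi_2$ be independent Haar-random pure states on $\mathbb C^n\otimes\mathbb C^n$. Each of the following events has probability $n^{-1/8+o(1)}$:*

1. *for some finite-dimensional bipartite pure state $\chi$, LOCC converts $\phi_2\otimes\chi$ exactly into $\phi_1\otimes\chi$;*
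2. *for some $k\ge1$, LOCC converts $\phi_2^{\otimes k}$ exactly into $\phi_1^{\otimes k}$.*

*In particular, LOCC converts $\phi_2$ into $\phi_1$ with probability at most $n^{-1/8+o(1)}$.*

*Proof.* Let $p,q$ be the spectra of $\phi_1,\phi_2$. By Nielsen's theorem [3], a conversion is possible exactly when the spectrum of the target majorizes that of the source. Rényi entropies of order above one are additive and Schur-concave. So either event implies the first event of Theorem 4.1.

Conversely, $p$ and $q$ are almost surely positive and distinct. For such spectra, Klimesh [7] and Turgut [8] show that a catalyst exists if and only if $\Phi_\alpha(p)>\Phi_\alpha(q)$ for all real $\alpha$. If also $p_{\max}>q_{\max}$ and $p_{\min}<q_{\min}$, then $p^{\otimes k}$ majorizes $q^{\otimes k}$ for all large $k$, by Mu, Pomatto, Strack and Tamuz [22]. The third event of Theorem 4.1 implies all these conditions; the last two follow by letting $\alpha\to\pm\infty$. ∎

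## 6 Summary

We have shown that conflicts between Rényi leakage metrics are typical in two natural random models, and we have found how fast agreement becomes rare. For deterministic programs with $m$ outputs and a long uniform secret, the probability of agreement decays like $\exp(-(\kappa+o(1))\sqrt{(\log m)/2})$, more slowly than any power of $m$. For Haar-random states on two registers of dimension $n$, it is $n^{-1/8+o(1)}$. The same exponent governs exact conversion with a catalyst and exact conversion of many copies. We have not treated registers of unequal dimension, and for conversion without a catalyst we obtain only an upper bound.

## References

[1] J. Zhu and M. Srivatsa, "Quantifying information leakage in finite order deterministic programs," arXiv:1009.3951, 2010.

[2] G. Smith, "On the foundations of quantitative information flow," *FoSSaCS*, 2009.

[3] M. A. Nielsen, "Conditions for a class of entanglement transformations," *Phys. Rev. Lett.* 83, 1999.

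[4] F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, "Volume of the set of LOCC-convertible quantum states," *J. Phys. A* 53, 2020.

[5] V. Jain, M. Kwan and M. Michelen, "Entangled states are typically incomparable," arXiv preprint, 2024.

[6] E. Bisi, F. D. Cunden, G. Gramegna and M. Ligabò, "Extreme value statistics for majorisation partial orders," arXiv:2611.23612, 2026.

[7] M. Klimesh, "Inequalities that collectively completely characterize the catalytic majorization relation," arXiv:0709.3680, 2007.

[8] S. Turgut, "Catalytic transformations for bipartite pure states," *J. Phys. A* 40, 2007.

[9] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni, "Random polynomials having few or no real zeros," *J. Amer. Math. Soc.* 15, 2002.

[10] A. Bovier, I. Kurkova and M. Löwe, "Fluctuations of the free energy in the REM and the p-spin SK models," *Ann. Probab.* 30, 2002.

[11] Z. Kabluchko and A. Klimovsky, "Complex random energy model: zeros and fluctuations," *Probab. Theory Related Fields* 158, 2014.

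[12] V. Gorin and M. Shkolnikov, "Stochastic Airy semigroup through tridiagonal matrices," *Ann. Probab.* 46, 2018.

[13] V. H. Can and V.-H. Pham, "Persistence probability of random Weyl polynomial," *J. Stat. Phys.* 176, 2019.

[14] M. Poplavskyi and G. Schehr, "Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials," *Phys. Rev. Lett.* 121, 2018.

[15] W. FitzGerald, R. Tribe and O. Zaboronski, "Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems," *Ann. Probab.* 50, 2022.

[16] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.* 22, 2009.

[17] D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, 2002.

[18] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.* 9, 1988.

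[19] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[20] I. Dumitriu and A. Edelman, "Matrix models for beta ensembles," *J. Math. Phys.* 43, 2002.

[21] D. M. Mason and H. H. Zhou, "Quantile coupling inequalities and their applications," *Probab. Surv.* 9, 2012.

[22] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica* 89, 2021.
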